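\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{mdef}{Definition}
\newtheorem{example}{Example}
\newtheorem{rmk}{Remark}

\newcommand{\af}{\mathfrak{A}}
\newcommand{\ar}{\mathcal{A}}
\newcommand{\att}{\mathit{Att}}
\newcommand{\lab}{\mathcal{L}}
\newcommand{\inter}{\mathcal{I}}
\newcommand{\inn}{\mathtt{in}}
\newcommand{\out}{\mathtt{out}}
\newcommand{\undec}{\mathtt{undec}}
\newcommand{\HB}{\mathit{HB}}
\newcommand{\naf}{\mathtt{not}\ }
\newcommand{\hd}{\mathit{head}}
\newcommand{\pos}{\mathit{pos}}
\newcommand{\ngt}{\mathit{neg}}
\newcommand{\Conc}{\mathtt{Conc}}
\newcommand{\Vul}{\mathtt{Vul}}
\newcommand{\LI}{\mathcal{L}2\mathcal{I}_P}
\newcommand{\IL}{\mathcal{I}2\mathcal{L}_P}

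\title{On a Single Identity behind the Equivalence of\\ Logic Programs and SETAFs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every finite propositional Normal Logic Program (NLP) has an associated framework with sets of attacking arguments (SETAF). Alc\^antara, Cordeiro and S\'a showed that the partial stable, well-founded, regular, stable and $L$-stable models of the program are in bijection with, respectively, the complete, grounded, preferred, stable and semi-stable labellings of the framework. We give a self-contained proof of about one page. It rests on one identity: on sets of arguments, the Gelfond--Lifschitz operator of the program is the function that sends a set to the arguments it does not attack. Partial stable models and complete labellings therefore solve the same two equations, and the five correspondences follow together. The identity also gives short proofs of the reverse translation (for finite SETAFs with subset-minimal attacks), of the bijection between these SETAFs and Redundancy-Free Atomic Logic Programs (RFALPs), and of the reduction of every NLP to a unique RFALP. We also supply a condition that the original statement needs when it is applied to arbitrary interpretations: atoms that are not arguments must be false.
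\end{abstract}

\noindent\textbf{Keywords:} Collective Attacks, Partial Stable Models, Alternating Fixpoints, Program Transformations

\section{Introduction}

Logic programs and argumentation frameworks are two ways of describing how some conclusions block others. Translations between them go back to \citet{dung95}, who matched stable models with stable extensions and the well-founded model with the grounded extension. \citet{wu09} added partial stable models and complete extensions. \citet{caminada15} then examined five pairs of semantics and found that their translation into Dung's frameworks fails for one pair, the $L$-stable and semi-stable semantics.

Richer frameworks repair this failure. \citet{alcantara19} obtained all five correspondences for attacking dialectical frameworks, which \citet{alcantara21} related to the SETAFs of \citet{nielsen06}. \citet{konig22} translated directly between NLPs and SETAFs. They proved the correspondence for the stable semantics and identified the programs, called RFALPs, on which the translations are mutually inverse. Finally, \citet{acs24}, whose paper we call ACS, proved the five correspondences between the models of an NLP and the labellings of its SETAF (ACS, Theorems 3--6). This is the result that we prove again.

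The proof in ACS is the only direct proof of the whole result that we know. It treats truth and falsity separately. Four inductions relate derivations to three-valued reducts, and a duality lemma exchanges quantifiers between attackers and vulnerabilities. Complete labellings and partial stable models are then compared in each direction, and three further lemmas transfer the orderings that define the other semantics. The route through dialectical frameworks needs a third formalism and two equivalence theorems.

We compare two functions on sets instead. Let $\Gamma_P$ be the operator of \citet{gelfond88}, and let $N_{\af_P}(X)$ be the set of arguments that $X$ does not attack in the SETAF $\af_P$ of $P$. We show that
\[
N_{\af_P}(X)=\Gamma_P(X)\qquad\text{for every set $X$ of arguments.}
\]
The argument becomes simpler in three ways:
\begin{itemize}
\item A model is recorded by its true atoms and its \emph{non-false} atoms. The same operator governs both sets, so one structural induction and one closure check replace the four inductions.
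\item The only question ever asked about attacks is whether a set includes an attacker. The definition of $\af_P$ answers it directly, so the duality lemma is not needed.
\item Partial stable models and complete labellings are recorded by the very same pairs of sets. There are no separate directions to verify and no orderings to transfer.
\end{itemize}

The tools are classical. The description of partial stable models by pairs that $\Gamma_P$ exchanges (Lemma~\ref{l:psm}) belongs to the theory of alternating fixpoints \citep{vangelder93,denecker00}. For Dung's frameworks, the function $N$ appears in \citep{dung95}, where it is traced to Pollock, and Lemma~\ref{l:complete} is essentially in \citep{strass13}. The name \emph{neutrality function} follows \citet{grossi19}. Lemma~\ref{l:statements} is the two-valued counterpart of Lemma~1 of ACS, and a variant of the description of $\Gamma_P$ by the fixpoint completion \citep{dung89,wendt02}. Complementing a hitting set is the usual device in the theory of blockers \citep{edmonds70}, and \citet{bochman02} had already associated collective attacks with programs. Our contribution is to isolate the identity above and to derive the equivalence from it. All three lemmas are proved here.

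Section~\ref{s:prelim} recalls the two formalisms, and Section~\ref{s:main} presents the identity and the main theorem. Sections~\ref{s:back}--\ref{s:expr}, on which the main theorem does not depend, apply the identity to the reverse translation, to RFALPs and to program transformations. Section~\ref{s:concl} concludes. Appendix~\ref{s:proofs} contains the proofs, with the entire proof of the main theorem in Section~\ref{ss:mainproof}.

\section{Preliminaries}\label{s:prelim}

Both kinds of semantics will be expressed through the following notion.

\begin{mdef}[Alternating Pair]
Let $f$ be a function from sets to sets. An \emph{alternating pair} of $f$ is a pair $(T,U)$ of sets in its domain such that
\[
T\subseteq U,\qquad T=f(U),\qquad U=f(T).
\]
\end{mdef}

Minimality and maximality always refer to inclusion. A set \emph{hits} a family of sets if it intersects every member of the family. Thus a finite set hits a family iff it includes a minimal set that hits the family.

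\subsection{SETAF}

\begin{mdef}[SETAF \citep{nielsen06}]
A \emph{SETAF} $\af=(\ar,\att)$ consists of a finite set $\ar$ of arguments and a relation $\att\subseteq(2^{\ar}\setminus\{\emptyset\})\times\ar$. The members of $\att(a)=\{B\mid(B,a)\in\att\}$ are the \emph{attackers} of $a$. As in ACS, we require that no attacker of $a$ properly includes another. The \emph{neutrality function} of $\af$ is given, for $X\subseteq\ar$, by
\[
N_\af(X)=\{a\in\ar\mid X\text{ includes no attacker of }a\}.
\]
\end{mdef}

A SETAF is determined by its neutrality function, since the attackers of $a$ are the minimal sets $X$ with $a\notin N_\af(X)$.

\begin{mdef}[Labellings and Semantics \citep{flouris19}]\label{d:lab}
A \emph{labelling} is a map $\lab:\ar\to\{\inn,\out,\undec\}$. We write $\inn(\lab)$, $\out(\lab)$ and $\undec(\lab)$ for the sets of arguments with each label. The labelling is \emph{complete} if, for all $a\in\ar$:
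\begin{itemize}
\item when $\lab(a)=\inn$, every attacker of $a$ intersects $\out(\lab)$;
\item when $\lab(a)=\out$, some attacker of $a$ is included in $\inn(\lab)$;
\item when $\lab(a)=\undec$, some attacker of $a$ is disjoint from $\out(\lab)$, and no attacker of $a$ is included in $\inn(\lab)$.
\end{itemize}
Among the complete labellings, the \emph{grounded} ones have minimal $\inn(\lab)$, the \emph{preferred} ones have maximal $\inn(\lab)$, the \emph{stable} ones have empty $\undec(\lab)$, and the \emph{semi-stable} ones have minimal $\undec(\lab)$.
\end{mdef}

The \emph{bounds} of $\lab$ are the pair $(\inn(\lab),\ar\setminus\out(\lab))$. Whenever $T\subseteq U\subseteq\ar$, exactly one labelling has bounds $(T,U)$.

\begin{lem}\label{l:complete}
A labelling of a SETAF $\af$ is complete iff its bounds are an alternating pair of $N_\af$.
\end{lem}

\subsection{Logic Programs and Semantics}

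\begin{mdef}[Programs and Interpretations]
An \emph{NLP} $P$ is a finite set of propositional rules
\[
r:\quad c\leftarrow a_1,\dots,a_m,\naf b_1,\dots,\naf b_n\qquad(m,n\ge0).
\]
We identify $r$ with its three parts $\hd(r)=c$, $\pos(r)=\{a_1,\dots,a_m\}$ and $\ngt(r)=\{b_1,\dots,b_n\}$. The atoms occurring in $P$ form the set $\HB_P$. An \emph{interpretation} is a pair $\inter=\langle T,F\rangle$ of disjoint subsets of $\HB_P$, which contain its true and its false atoms.
\end{mdef}

The \emph{reduct} $P/\inter$ is formed by discarding the rules $r$ with $\ngt(r)\cap T\ne\emptyset$, erasing the literals $\naf b$ with $b\in F$, and replacing the remaining negative literals by a constant $\mathbf u\notin\HB_P$, which is never true and never false. Put $T_0=\emptyset$, $F_0=\HB_P$ and
\begin{align*}
T_{i+1}&=\{c\in\HB_P\mid\text{the body of some rule for $c$ in $P/\inter$ is included in }T_i\},\\
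F_{i+1}&=\{c\in\HB_P\mid\text{the body of every rule for $c$ in $P/\inter$ intersects }F_i\}.
\end{align*}
Define $\Omega_P(\inter)=\langle\bigcup_iT_i,\bigcap_iF_i\rangle$.

\begin{mdef}[Semantics \citep{przymusinski90,eiter97}, as formulated in ACS]\label{d:sem}
An interpretation $\inter=\langle T,F\rangle$ is a \emph{partial stable model} of $P$ if $\Omega_P(\inter)=\inter$. Among the partial stable models, the \emph{well-founded} ones have minimal $T$, the \emph{regular} ones have maximal $T$, the \emph{stable} ones have $T\cup F=\HB_P$, and the \emph{$L$-stable} ones have maximal $T\cup F$.
\end{mdef}

\begin{mdef}[$\Gamma$ Operator \citep{gelfond88}]
Let $X$ and $Y$ be sets of atoms. A rule $r$ is \emph{$X$-applicable in $Y$} if $\ngt(r)\cap X=\emptyset$ and $\pos(r)\subseteq Y$. The set $Y$ is \emph{$X$-closed} for $P$ if it contains the head of every rule of $P$ that is $X$-applicable in $Y$. The least $X$-closed set is denoted by $\Gamma_P(X)$.
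\end{mdef}

As usual for least models \citep{vanemden76}, $\Gamma_P(X)$ is the union of the sets
\begin{equation}\label{e:iter}
Y_0=\emptyset,\qquad Y_{i+1}=\{\hd(r)\mid r\in P\text{ is $X$-applicable in }Y_i\}.
\end{equation}
The \emph{bounds} of an interpretation $\langle T,F\rangle$ are the pair $(T,\HB_P\setminus F)$. They determine the interpretation.

\begin{lem}\label{l:psm}
An interpretation of an NLP $P$ is a partial stable model iff its bounds are an alternating pair of $\Gamma_P$.
\end{lem}

\section{From NLP to SETAF}\label{s:main}

Lemmas~\ref{l:complete} and~\ref{l:psm} differ only in the function that they mention. We now recall the translation of ACS (Definitions 8--10) and show that it makes the two functions agree.

\subsection{SETAF Construction}

\begin{mdef}[Statements]
The \emph{statements} of an NLP $P$ are the finite trees of rules generated as follows. Let $r\in P$ have $\pos(r)=\{a_1,\dots,a_m\}$, where $m\ge0$. Let $s_1,\dots,s_m$ be statements with $\Conc(s_i)=a_i$, in none of which $r$ occurs. Then the tree $s$ with root $r$ and immediate subtrees $s_1,\dots,s_m$ is a statement. Its \emph{conclusion} and its \emph{vulnerabilities} are
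\[
\Conc(s)=\hd(r),\qquad\Vul(s)=\ngt(r)\cup\Vul(s_1)\cup\dots\cup\Vul(s_m).
\]
\end{mdef}

\begin{mdef}[Associated SETAF]
The SETAF $\af_P=(\ar_P,\att_P)$ has as arguments the conclusions of the statements of $P$. The attackers of $c\in\ar_P$ are the minimal subsets of $\ar_P$ that hit the family
\[
\Vul_P(c)=\{\Vul(s)\mid s\text{ is a statement with }\Conc(s)=c\}.
\]
\end{mdef}

This family has at least one member, so attackers are non-empty, as required. Statements compute the operator $\Gamma_P$:

\begin{lem}\label{l:statements}
For every NLP $P$ and every set $X$ of atoms,
\[
\Gamma_P(X)=\{\Conc(s)\mid s\text{ is a statement of $P$ with }\Vul(s)\cap X=\emptyset\}.
\]
\end{lem}

Hence $c$ is missing from $\Gamma_P(X)$ exactly when $X$ hits $\Vul_P(c)$. If $c$ is an argument and $X$ is a set of arguments, this says that $X$ includes an attacker of $c$. We have reached the identity:

\begin{theo}\label{t:identity}
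Let $P$ be an NLP. Then $\ar_P=\Gamma_P(\emptyset)$, every value of $\Gamma_P$ is a subset of $\ar_P$, and
\[
N_{\af_P}(X)=\Gamma_P(X)\qquad\text{for all }X\subseteq\ar_P.
\]
\end{theo}

\subsection{Equivalence Results}

\begin{mdef}[$\LI$ and $\IL$ Functions (ACS, Definition 11)]
For a labelling $\lab$ of $\af_P$, let
\[
\LI(\lab)=\langle\inn(\lab),\ \out(\lab)\cup(\HB_P\setminus\ar_P)\rangle.
\]
For an interpretation $\inter=\langle T,F\rangle$ of $P$, let $\IL(\inter)$ label an argument $\inn$ if it is in $T$, $\out$ if it is in $F$, and $\undec$ otherwise.
\end{mdef}

In other words, $\LI(\lab)$ is the interpretation with the same bounds as $\lab$. By Theorem~\ref{t:identity}, the functions $N_{\af_P}$ and $\Gamma_P$ have the same alternating pairs. This gives the main theorem.

\begin{theo}[Main Theorem]\label{t:main}
Let $P$ be an NLP and $\lab$ a labelling of $\af_P$. Then $\IL(\LI(\lab))=\lab$, and
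\begin{enumerate}
\item $\lab$ is complete iff $\LI(\lab)$ is a partial stable model of $P$;
\item $\lab$ is grounded iff $\LI(\lab)$ is a well-founded model of $P$;
\item $\lab$ is preferred iff $\LI(\lab)$ is a regular model of $P$;
\item $\lab$ is stable iff $\LI(\lab)$ is a stable model of $P$;
\item $\lab$ is semi-stable iff $\LI(\lab)$ is an $L$-stable model of $P$.
\end{enumerate}
In each case, $\LI$ and $\IL$ are mutually inverse bijections between the labellings and the models in question.
\end{theo}

\begin{example}
Let $P$ be the program
\[
\begin{array}{lll}
a\leftarrow\naf b\qquad & c\leftarrow b,\naf c\qquad & d\leftarrow\naf e\\
b\leftarrow\naf a & c\leftarrow\naf c,\naf d\qquad & e\leftarrow e
\end{array}
\]
Here $\ar_P=\{a,b,c,d\}$. The arguments $a$ and $b$ attack each other, and $d$ is unattacked because $e$ is not an argument. Since $\Vul_P(c)=\{\{a,c\},\{c,d\}\}$, the attackers of $c$ are $\{c\}$ and $\{a,d\}$. The common alternating pairs of $\Gamma_P$ and $N_{\af_P}$ are
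\[
(\{d\},\{a,b,c,d\}),\qquad(\{b,d\},\{b,c,d\}),\qquad(\{a,d\},\{a,d\}).
\]
The first is well-founded and grounded. The other two are regular and preferred. Only the last is stable, $L$-stable and semi-stable.
\end{example}

The theorem can also be read starting from an arbitrary interpretation.

\begin{cor}\label{c:interp}
An interpretation $\inter=\langle T,F\rangle$ of an NLP $P$ is a partial stable (respectively well-founded, regular, stable, $L$-stable) model iff $\HB_P\setminus\ar_P\subseteq F$ and $\IL(\inter)$ is a complete (respectively grounded, preferred, stable, semi-stable) labelling of $\af_P$.
\end{cor}

\begin{rmk}\label{r:fix}
The second item of Theorem~5 of ACS, and their Corollary~7, omit the condition $\HB_P\setminus\ar_P\subseteq F$. Their ``if'' directions fail without it. For $P=\{a\leftarrow\naf b\}$, the framework $\af_P$ consists of the unattacked argument $a$. The interpretation $\langle\{a,b\},\emptyset\rangle$ is sent to the labelling that accepts $a$, which belongs to all five semantics. Yet the only partial stable model is $\langle\{a\},\{b\}\rangle$. Every partial stable model satisfies the added condition, so the ``only if'' directions and the bijections hold exactly as ACS state them.
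\end{rmk}

\section{From SETAF to NLP}\label{s:back}

\begin{mdef}[Associated NLP \citep{konig22,acs24}]
Let $\af=(\ar,\att)$ be a SETAF. The program $P_\af$ has a rule $a\leftarrow\naf b_1,\dots,\naf b_n$ for each $a\in\ar$ and each minimal set $\{b_1,\dots,b_n\}\subseteq\ar$ that hits $\att(a)$.
\end{mdef}

\begin{theo}\label{t:back}
For every SETAF $\af=(\ar,\att)$, we have $\HB_{P_\af}=\ar$ and $\af_{P_\af}=\af$.
\end{theo}

The equivalence in this direction thus needs no semantic argument of its own. It is the case $P=P_\af$ of Theorem~\ref{t:main}.

\begin{cor}\label{c:back}
For every SETAF $\af$, the map that sends $\lab$ to $\langle\inn(\lab),\out(\lab)\rangle$ is a bijection from the labellings of $\af$ to the interpretations of $P_\af$. It maps the complete, grounded, preferred, stable and semi-stable labellings onto the partial stable, well-founded, regular, stable and $L$-stable models, respectively.
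\end{cor}

\section{On the relation between RFALPs and SETAFs}\label{s:rfalp}

Many programs have the same SETAF. The following class contains exactly one of them.

\begin{mdef}[RFALP \citep{konig22}]
An NLP $P$ is an \emph{RFALP} if $\pos(r)=\emptyset$ for all $r\in P$, every atom of $\HB_P$ is the head of a rule, and no two rules $r,r'$ with the same head satisfy $\ngt(r')\subsetneq\ngt(r)$.
\end{mdef}

\begin{theo}\label{t:rfalp}
For every SETAF $\af$, the program $P_\af$ is the unique RFALP whose associated SETAF is $\af$. In particular, $P=P_{\af_P}$ for every RFALP $P$.
\end{theo}

Theorems~\ref{t:back} and~\ref{t:rfalp} recover the structural equivalence of \citet{konig22} and ACS: the two translations are mutually inverse bijections between SETAFs and RFALPs.

\section{On the Expressiveness of RFALPs}\label{s:expr}

ACS reduce programs to RFALPs by four transformations of Brass and Dix.

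\begin{mdef}[Transformations \citep{brass99}]
We write $P_1\mapsto P_2$ if $P_2$ results from $P_1$ by one of these steps.
\begin{itemize}
\item \emph{Unfolding.} Choose $r\in P_1$ and $a\in\pos(r)$, and replace $r$ by the rules $r_q$, for all $q\in P_1$ with $\hd(q)=a$. Here $\hd(r_q)=\hd(r)$, $\pos(r_q)=(\pos(r)\setminus\{a\})\cup\pos(q)$ and $\ngt(r_q)=\ngt(r)\cup\ngt(q)$.
\item \emph{Elimination of tautologies.} Delete a rule $r$ with $\hd(r)\in\pos(r)$.
\item \emph{Positive reduction.} Erase from one rule a literal $\naf b$ such that no rule has head $b$.
\item \emph{Elimination of non-minimal rules.} Delete a rule $r$ for which another rule $r'$ has the same head, $\pos(r')\subseteq\pos(r)$ and $\ngt(r')\subseteq\ngt(r)$.
\end{itemize}
Let $\mapsto^*$ be the reflexive transitive closure of $\mapsto$. A program $P$ is \emph{irreducible} if $P\mapsto^*P'$ implies $P'=P$.
\end{mdef}

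By Theorem~\ref{t:identity}, the effect of a transformation on the SETAF can be read from the $X$-closed sets, without following its effect on statements.

\begin{theo}\label{t:invariant}
If $P_1$ and $P_2$ are NLPs with $P_1\mapsto P_2$, then $\af_{P_1}=\af_{P_2}$.
\end{theo}

Preservation of the five semantics now follows from Theorem~\ref{t:main}, so it need not be checked for each transformation. In the next result, the order of the unfoldings and the deduction of uniqueness from invariance follow ACS.

\begin{theo}\label{t:normal}
Let $P$ be an NLP. Exactly one irreducible program $P^*$ satisfies $P\mapsto^*P^*$, namely the RFALP $P_{\af_P}$. Under each of the five semantics, the models of $P$ are the models of $P^*$ with the atoms of $\HB_P\setminus\HB_{P^*}$ added as false.
\end{theo}

ACS keep the set of atoms fixed along a sequence of transformations. With that convention, Theorem~\ref{t:normal} says that $P$ and $P^*$ have the same models, so RFALPs are as expressive as NLPs for these semantics. We neither use nor reprove their separate theorem on the termination of all fair sequences.

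\section{Conclusion and Future Works}\label{s:concl}

The SETAF of a finite propositional NLP is a presentation of its Gelfond--Lifschitz operator. The arguments are the elements of $\Gamma_P(\emptyset)$, and the attackers of $c$ are the minimal sets $X$ of arguments with $c\notin\Gamma_P(X)$. The five correspondences of ACS follow because both sides select from the same alternating pairs by the same criteria. In particular, the $L$-stable and semi-stable semantics need no special treatment, since the undefined atoms and the undecided arguments are the same set.

Theorem~\ref{t:identity} concerns all sets of arguments, not only those that occur in alternating pairs. It may therefore help in comparing notions that depend on more of the operator, such as admissibility. It is also natural to ask for a similar identity for disjunctive programs, whose reducts can have several minimal models.

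\appendix
\section{Proofs of Theorems}\label{s:proofs}

\subsection{Theorems and Proofs from Sections~\ref{s:prelim} and~\ref{s:main}}\label{ss:mainproof}

\begin{proof}[Proof of Lemma~\ref{l:complete}]
Let the labelling have bounds $(T,U)$, and write $N=N_\af$. A set of arguments contains one labelled $\out$ iff it is not included in $U$. So the three conditions of Definition~\ref{d:lab} read
\[
T\subseteq N(U),\qquad\ar\setminus U\subseteq\ar\setminus N(T),\qquad U\setminus T\subseteq N(T)\setminus N(U).
\]
The three left-hand sides partition $\ar$. So do the three right-hand sides, because $T\subseteq U$ gives $N(U)\subseteq N(T)$. Hence the inclusions all hold iff they are all equalities, that is, iff $T=N(U)$ and $U=N(T)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:psm}]
Let $\inter$ have bounds $(T,U)$. A rule $r$ survives in $P/\inter$ iff $\ngt(r)\cap T=\emptyset$, and it survives without acquiring $\mathbf u$ iff $\ngt(r)\cap U=\emptyset$. Put $U_i=\HB_P\setminus F_i$. Since $\mathbf u$ lies in neither $T_i$ nor $F_i$, the recursion defining $\Omega_P(\inter)$ reads $T_0=U_0=\emptyset$ and
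\begin{align*}
T_{i+1}&=\{\hd(r)\mid r\in P\text{ is $U$-applicable in }T_i\},\\
U_{i+1}&=\{\hd(r)\mid r\in P\text{ is $T$-applicable in }U_i\}.
\end{align*}
These are two instances of \eqref{e:iter}. So $\Omega_P(\inter)$ has bounds $(\Gamma_P(U),\Gamma_P(T))$, and it equals $\inter$ iff $T=\Gamma_P(U)$ and $U=\Gamma_P(T)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:statements}]
Call a statement $s$ \emph{safe} if $\Vul(s)\cap X=\emptyset$, and let $D$ be the set of conclusions of safe statements. The subtree at any node of a safe statement is a safe statement.

Let $s$ be safe, with root $r$. By induction on $s$, the conclusions of its immediate subtrees lie in $\Gamma_P(X)$. So $r$ is $X$-applicable in $\Gamma_P(X)$, and $\Conc(s)\in\Gamma_P(X)$. Thus $D\subseteq\Gamma_P(X)$.

For the converse it suffices that $D$ is $X$-closed. Let $r$ be $X$-applicable in $D$, and choose safe statements $s_1,\dots,s_m$ for the atoms of $\pos(r)$. If $r$ occurs in some $s_i$, take the subtree at that occurrence. Otherwise take the statement with root $r$ and immediate subtrees $s_1,\dots,s_m$. Either way we have a safe statement with conclusion $\hd(r)$.
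\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:identity}]
Lemma~\ref{l:statements} gives $\Gamma_P(X)\subseteq\Gamma_P(\emptyset)=\ar_P$ for every $X$. For $X\subseteq\ar_P$ and $c\in\ar_P$, the definition of $\af_P$ and the same lemma give
\[
c\notin N_{\af_P}(X)\iff X\text{ includes an attacker of }c\iff X\text{ hits }\Vul_P(c)\iff c\notin\Gamma_P(X).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The equality $\IL(\LI(\lab))=\lab$ is immediate from the definitions. Both components of an alternating pair of $\Gamma_P$ are values of $\Gamma_P$. By Theorem~\ref{t:identity} they are subsets of $\ar_P$, and on such sets $\Gamma_P$ and $N_{\af_P}$ agree. So the two functions have the same alternating pairs. By Lemmas~\ref{l:complete} and~\ref{l:psm}, these pairs are exactly the bounds of the complete labellings, and also exactly the bounds of the partial stable models. As $\LI$ preserves bounds, this proves item~1 and its bijection.

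By Definitions~\ref{d:lab} and~\ref{d:sem}, the two semantics in each remaining item select from these pairs $(T,U)$ by the same condition: $T$ is minimal (item~2), $T$ is maximal (item~3), $U\setminus T$ is empty (item~4), or $U\setminus T$ is minimal (item~5).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:interp}]
The condition $\HB_P\setminus\ar_P\subseteq F$ says precisely that $\inter=\LI(\IL(\inter))$. By Theorem~\ref{t:main}, every partial stable model satisfies it. When it holds, apply that theorem to $\lab=\IL(\inter)$.
\end{proof}

\subsection{Theorems and Proofs from Section~\ref{s:back}}

\begin{proof}[Proof of Theorem~\ref{t:back}]
Attackers are non-empty, so $\ar$ hits each family $\att(a)$, and every $a\in\ar$ is the head of a rule of $P_\af$. No rule has a positive body atom, so $\HB_{P_\af}=\ar_{P_\af}=\ar$. For the same reason, for $X\subseteq\ar$ and $a\in\ar$,
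\begin{align*}
a\in\Gamma_{P_\af}(X)&\iff\ngt(r)\subseteq\ar\setminus X\text{ for some $r\in P_\af$ with head }a\\
&\iff\ar\setminus X\text{ hits }\att(a)\iff a\in N_\af(X).
\end{align*}
By Theorem~\ref{t:identity}, $\af_{P_\af}$ and $\af$ have the same neutrality function. Hence they are equal.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:back}]
Let $P=P_\af$. By Theorem~\ref{t:back}, $\af_P=\af$ and $\HB_P=\ar$. So the given map is $\LI$, and it is a bijection onto the set of all interpretations. Apply Theorem~\ref{t:main}.
\end{proof}

\subsection{Theorems and Proofs from Section~\ref{s:rfalp}}

\begin{proof}[Proof of Theorem~\ref{t:rfalp}]
The rules of $P_\af$ have no positive body atoms, each of its atoms is a head, and distinct minimal sets hitting $\att(a)$ are incomparable. So $P_\af$ is an RFALP, and its SETAF is $\af$ by Theorem~\ref{t:back}.

Let $P$ be any RFALP with $\af_P=\af=(\ar,\att)$. Then $\HB_P=\ar$. For $c\in\ar$ and $V\subseteq\ar$, Theorem~\ref{t:identity} gives
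\begin{align*}
\ngt(r)\subseteq V\text{ for some $r\in P$ with head }c&\iff c\in\Gamma_P(\ar\setminus V)\\
&\iff c\in N_\af(\ar\setminus V)\iff V\text{ hits }\att(c).
\end{align*}
The sets $\ngt(r)$ with $\hd(r)=c$ are pairwise incomparable, so they are exactly the minimal sets $V$ that satisfy these conditions. Thus $P=P_\af$.
\end{proof}

\subsection{Theorems and Proofs from Section~\ref{s:expr}}

\begin{proof}[Proof of Theorem~\ref{t:invariant}]
We show that $\Gamma_{P_1}(X)=\Gamma_{P_2}(X)$ for every $X\subseteq\ar_{P_1}$. By Theorem~\ref{t:identity}, the two SETAFs then have the same arguments (take $X=\emptyset$) and the same neutrality function, so they are equal.

Deleting a tautology or a non-minimal rule does not change the $X$-closed sets. Neither does positive reduction: an atom $b$ that is the head of no rule is not an argument, so $b\notin X$.

Suppose that $a$ is unfolded in $r$. A set that is $X$-closed for $P_1$ is $X$-closed for $P_2$, because an application of $r_q$ can be replaced by an application of $q$ followed by one of $r$. Hence $Y=\Gamma_{P_2}(X)$ is included in $\Gamma_{P_1}(X)$. For the converse we check that $Y$ is $X$-closed for $P_1$, and only the rule $r$ needs attention. Let $r$ be $X$-applicable in $Y$, so that $a\in Y$. By \eqref{e:iter}, some $q\in P_2$ with head $a$ is $X$-applicable in $Y$. If $q\in P_1$, then $r_q\in P_2$ is $X$-applicable in $Y$, and so $\hd(r)\in Y$. Otherwise $q$ is one of the new rules, and $\hd(r)=\hd(q)=a\in Y$.
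\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:normal}]
We first show that every NLP can be transformed into an RFALP. Treat its atoms one at a time. For the atom $a$, delete the tautologies with head $a$, and then unfold $a$ in each rule that has it in its positive body. The rules with head $a$ no longer have $a$ in their positive bodies, so each unfolding lowers the number of rules that do. Once an atom is absent from all positive bodies, no transformation brings it back. So eventually all positive bodies are empty. Now apply positive reduction and elimination of non-minimal rules for as long as possible. Each step lowers the number of occurrences of atoms, and when neither applies the program is an RFALP.

It follows that every irreducible program is an RFALP. Conversely, no transformation applies to an RFALP, so it is irreducible. Hence some irreducible $P^*$ satisfies $P\mapsto^*P^*$. Any such $P^*$ is an RFALP with $\af_{P^*}=\af_P$ by Theorem~\ref{t:invariant}, so $P^*=P_{\af_P}$ by Theorem~\ref{t:rfalp}.

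Finally, $P$ and $P^*$ have the same SETAF. By Theorem~\ref{t:main}, their models under each semantics have the same bounds, that is, the same true atoms and the same undefined atoms. This is the last assertion.
\end{proof}

\end{document}
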